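\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\DM}{T_n^{\mathrm{DM}}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Extremal Skewness and the Errors of the\\ Diebold--Mariano Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When loss differentials have infinite variance, how often can the Diebold--Mariano test be wrong, and which forecast benefits? We consider strongly mixing, regularly varying loss differentials with tail index $\kappa\in(1,2)$, under anti-clustering and non-degeneracy conditions and with a growing bandwidth. The null limit of the statistic is then a self-normalized stable law, indexed by $\kappa$ and a skewness parameter $\beta$. We prove that this law is stochastically decreasing in $\beta$ and that its absolute value is stochastically increasing in $|\beta|$. Total skewness is therefore least favorable for both one-sided and two-sided tests. The largest limiting probability of exceeding $x\geqslant0$ equals $(2/\kappa)\{1-\Phi(\tau_\kappa x)\}$, where $\tau_\kappa$ is the positive zero of a parabolic cylinder function. This gives sharp one-sided critical values from a lower bound on the tail index. At critical values of at least $\sqrt3$, the test never asymptotically over-rejects in favor of the forecast that is less exposed to extreme cumulated losses.
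\end{abstract}

\section{Introduction}

The test of \citet{DM} compares two forecasts by studentizing their average loss differential with a heteroskedasticity and autocorrelation consistent (HAC) variance estimator. \citet{FMP}, henceforth FMP, show that its normal critical values can be badly misleading under infinite variance. In their simulations with skewed innovations, a nominal 5\% test rejects a true null about 70\% of the time. With symmetric innovations it performs well. They also apply the test to exchange rate risk forecasts whose loss differential is heavy-tailed and skewed, and they offer these features as a plausible reason why it rejects when a subsampling test does not.

A user of the test, however, acts on the sign of the statistic. If heavy tails produce false verdicts in only one direction, then a verdict in the other direction remains informative. We therefore ask which forecast the test wrongly favors, and how often it can do so at a given tail index.

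We work under the assumptions of FMP with tail index $\kappa\in(1,2)$ and a non-degenerate stable limit, and we let the bandwidth grow more slowly than the sample size. A preparatory result shows that the statistic then converges to the variable $R_{\kappa,\beta}$ that \citet{LMRS} obtained as the limit of self-normalized iid sums. Serial dependence enters only through the skewness $\beta\in[-1,1]$ of cumulated extremes. Our question thus concerns the way in which the law of $R_{\kappa,\beta}$ moves with $\beta$.

The paper has three contributions. \textit{First}, we prove two stochastic orderings (Theorem \ref{thm:order}). For every $\kappa\in(1,2)$,
\[
R_{\kappa,\beta}\ \text{ decreases in }\beta,\qquad\qquad |R_{\kappa,\beta}|\ \text{ increases in }|\beta|.
\]
The first ordering is created by studentization. The stable numerator of $R_{\kappa,\beta}$ has mean zero for every $\beta$, so it is not ordered, and the law of the denominator does not depend on $\beta$.

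\textit{Second}, we find the worst case over the class of processes above (Theorem \ref{thm:size}). The largest limiting null probability that the statistic exceeds $x\geqslant0$ is
\begin{equation}\label{eq:Pi}
\Pi_\kappa(x):=\frac{2}{\kappa}\,\{1-\Phi(\tau_\kappa x)\},
\end{equation}
where $\tau_\kappa\in(0,1)$ is the positive zero of the parabolic cylinder function $D_\kappa$. For instance, $\Pi_{1.1}(1.96)\approx0.74$. Inverting \eqref{eq:Pi} gives sharp one-sided critical values. The two-sided test also has its worst case at total skewness.

\textit{Third}, we determine the direction of the errors. If $\beta\geqslant0$ and $x\geqslant\sqrt3$, the limiting null probability of exceeding $x$ is at most $1-\Phi(x)$. Any excess rejections of the usual 5\% two-sided test therefore favor the forecast that is \textit{more} exposed to extreme cumulated losses. In the comparison highlighted by FMP, the test favors the forecast that appears to be less exposed.

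The closest earlier work concerns the law of $R_{\kappa,\beta}$. \citet{LMRS} express its density through parabolic cylinder functions, plot it, and identify its Gaussian-type tails; see also \citet{CG}. \citet{MMWa,MMWb} treat dependent data and compute moments, from which it follows that the mean of $R_{\kappa,\beta}$ decreases in $\beta$ and its second moment increases in $|\beta|$. To our knowledge, the corresponding comparisons of rejection probabilities have not been proved. For $\beta=0$, the Gaussian bound beyond $\sqrt3$ follows from the theorem of \citet{BS} on normal scale mixtures, which \citet{IM} brought to econometrics. Our first ordering carries that bound to skewed laws. Under finite third moments, the direction of the effect is familiar from the Edgeworth expansion of \citet{Hall}, but there the effect vanishes in the limit. \citet{Coelho} shows that the Diebold--Mariano test favors the less conservative tail forecast when a sample contains few exceedances. His result is a lower bound on an error probability, whereas we give upper bounds. Subsampling alternatives are studied by \citet{MP}, \citet{KMY} and FMP.

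Section \ref{sec:theory} states the assumptions and main results. Section \ref{sec:cv} constructs critical values, and Section \ref{sec:illustration} revisits the evidence in FMP. All proofs are in the Appendix.

\subsection*{Notation}
The variables $N,N_0,N_1,\dots$ are independent and standard normal, with distribution function $\Phi$, and $\Pb=1-\Phi$. We write $x\wedge y=\min(x,y)$ and $x_\pm=\max(\pm x,0)$. The letter $C$ denotes positive constants that may change between occurrences.

\section{Set-up and limit theory}\label{sec:theory}

\subsection{Set-up}

Let $X_t=L_{1,t}-L_{2,t}$ be the difference between the losses of two forecasts. With $S_n=\sum_{t=1}^nX_t$ and $\overline X_n=S_n/n$, the Diebold--Mariano statistic is
\[
\DM=\frac{S_n}{\sqrt n\,\hat\sigma_n},\qquad
\hat\sigma_n^2=\frac1n\sum_{s,t=1}^n w_{n,t-s}(X_s-\overline X_n)(X_t-\overline X_n),
\]
with $\DM=0$ if $\hat\sigma_n=0$. Large positive values favor forecast 2.

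\begin{assumption}\label{ass:X}
The process $(X_t)_{t\in\mathbb Z}$ is strictly stationary and satisfies the following.
\begin{itemize}
\item[(a)] The function $\PP(|X_0|>x)$ is regularly varying with index $-\kappa$, where $\kappa\in(1,2)$. There is a process $(\Theta_t)$ such that, for each $h$, the law of $(X_{-h},\dots,X_h)/|X_0|$ given $|X_0|>x$ converges weakly to that of $(\Theta_{-h},\dots,\Theta_h)$ as $x\to\infty$.
\item[(b)] Let $n\PP(|X_0|>a_n)\to1$, put $e_{n,j}=n\E[(|X_0/a_n|\wedge1)(|X_j/a_n|\wedge1)]$, and let $\alpha_j$ be the strong mixing coefficients. There are integers $\ell_n\to\infty$ and $r_n=o(n)$ with $\ell_n=o(r_n)$ such that $(n/r_n)\alpha_{\ell_n}\to0$ and
\[
\varepsilon_k:=\limsup_{n\to\infty}\sum_{j=k+1}^{r_n}e_{n,j}\to0,\qquad k\to\infty.
\]
\item[(c)] The cluster sum $W=\sum_t\Theta_t\big/(\sum_t|\Theta_t|^\kappa)^{1/\kappa}$ is not almost surely zero.
\end{itemize}
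\end{assumption}

Parts (a) and (b) are Assumptions 2--3 of FMP for $\kappa>1$. They imply that $W$ is well defined and that $t_0:=\E|W|^\kappa<\infty$ \citep[Remark 2.2]{MMWa}. Part (c) excludes a degenerate stable limit. The \textit{extremal skewness} is
\[
\beta=\E[W_+^\kappa-W_-^\kappa]/t_0 .
\]
If $\beta>0$, extreme episodes, cumulated over their duration, mostly go against forecast 1. This is the sense in which we call forecast 2 less exposed.

\begin{assumption}\label{ass:w}
For each $n$, the real sequence $(w_{n,j})_{j\in\mathbb Z}$ is symmetric and positive semi-definite, with $w_{n,0}=1$. Moreover, $w_{n,j}\to1$ for each $j$, and $\sum_{|j|<n}|w_{n,j}|=o(n)$.
\end{assumption}

This covers the estimator of \citet{NW} with any lag length $q_n\to\infty$ such that $q_n=o(n)$.

\subsection{Limiting behavior of $\DM$}

For $\kappa\in(1,2)$ and $\beta\in[-1,1]$, let $(\xi_t)_{t\geqslant0}$ be the mean-zero stable L\'evy process with L\'evy measure
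\[
\nu_\beta(dy)=\tfrac12\{1+\beta\,\mathrm{sign}(y)\}\,\kappa|y|^{-\kappa-1}dy .
\]
Let $V_t$ be the sum of its squared jumps up to time $t$, and define
\[
R_{\kappa,\beta}=\xi_1/\sqrt{V_1}.
\]
By scaling, $\xi_t/\sqrt{V_t}$ has the same law for all $t>0$. By reflection, $R_{\kappa,-\beta}\overset d=-R_{\kappa,\beta}$. Theorem 2.6 of FMP implies that, under Assumption \ref{ass:X} and $\E[X_t]=0$,
\begin{equation}\label{eq:FMP}
S_n/a_n\xrightarrow{d}\xi_{t_0}.
\end{equation}
FMP obtain the limit of a HAC statistic with a fixed lag length for first-order autoregressions. We need the following version.

\begin{proposition}\label{prop:limit}
Under Assumptions \ref{ass:X}--\ref{ass:w} and $\E[X_t]=0$,
\[
(S_n/a_n,\ n\hat\sigma_n^2/a_n^2)\xrightarrow{d}(\xi_{t_0},V_{t_0}),\qquad\text{and hence}\qquad \DM\xrightarrow{d}R_{\kappa,\beta}.
\]
\end{proposition}

\subsection{Ordering the limit laws}

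Our main result concerns the limit laws alone. It therefore applies equally to Student's statistic for iid mean-zero data in the domain of attraction of a stable law with index in $(1,2)$.

\begin{theorem}\label{thm:order}
Let $\kappa\in(1,2)$ and $\beta,\beta'\in[-1,1]$.
\begin{itemize}
\item[(1)] If $\beta\leqslant\beta'$, then $\PP(R_{\kappa,\beta}>x)\geqslant\PP(R_{\kappa,\beta'}>x)$ for all $x\in\RR$.
\item[(2)] If $|\beta|\leqslant|\beta'|$, then $\PP(|R_{\kappa,\beta}|>x)\leqslant\PP(|R_{\kappa,\beta'}|>x)$ for all $x\geqslant0$.
\end{itemize}
\end{theorem}

The proof starts from the joint exponent of $(\xi_1,V_1)$, which solves the same second-order differential equation for every $\beta$. A transform of the difference between two distribution functions therefore reduces to a Wronskian divided by two exponents. Since $\kappa>1$, the potential density of $\xi$ is bounded, and this lets us invert the transform. We find that for $\beta<\beta'$ the difference in (1) is a positive multiple of the density of
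\[
U_0+|U_1|Y_\beta+|U_2|Y_{\beta'} .
\]
Here $(U_0,U_1,U_2)$ is uniform on the unit sphere, and $Y_\beta$ is built from the quadratic variation that $\xi$ accumulates before reaching a given level. For (2), we use the Wronskian again to show that the odd part of the transform is governed by a completely monotone function.

\subsection{Size and direction of the errors}

Theorem \ref{thm:order} reduces our question to the cases $\beta=\pm1$ and $\beta=0$. Define the entire function
\[
\cD_\kappa(z)=\int_0^\infty\big(1-zy-\e^{-zy-y^2/2}\big)\,\kappa y^{-\kappa-1}dy .
\]
It equals $\Gamma(1-\kappa)\e^{z^2/4}D_\kappa(z)$, although our proofs use only the integral.

\begin{lemma}\label{lem:ends}
Let $\kappa\in(1,2)$.
\begin{itemize}
\item[(1)] $\cD_\kappa$ has a unique positive zero $\tau_\kappa$. It increases strictly from $0$ to $1$ as $\kappa$ runs through $(1,2)$.
\item[(2)] $\PP(R_{\kappa,-1}>x)=\Pi_\kappa(x)$ for $x\geqslant0$, with $\Pi_\kappa$ as in \eqref{eq:Pi}.
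\item[(3)] $\PP(R_{\kappa,0}>x)\leqslant\Pb(x)$ for $x\geqslant\sqrt3$.
\end{itemize}
\end{lemma}

We claim no novelty for this lemma. The expression in (2) is the Gaussian term in the tail analysis of \citet{LMRS}, and we give a direct proof that it is exact under total skewness. Part (3) follows from \citet{BS}.

Let $\mathcal P_\kappa$ be the class of mean-zero processes that satisfy Assumption \ref{ass:X} with index $\kappa$.

\begin{theorem}\label{thm:size}
Let $\kappa\in(1,2)$ and $x\geqslant0$, and let Assumption \ref{ass:w} hold.
\begin{itemize}
\item[(1)] It holds that
\[
\max_{\mathcal P_\kappa}\ \lim_{n\to\infty}\PP(\DM>x)=\Pi_\kappa(x),
\]
and every process with $\beta=-1$ attains the maximum. As $\kappa$ runs through $(1,2)$, $\Pi_\kappa(x)$ decreases strictly from $1$ to $\Pb(x)$.
\item[(2)] If $x\geqslant\sqrt3$, every process in $\mathcal P_\kappa$ with $\beta\geqslant0$ satisfies
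\[
\lim_{n\to\infty}\PP(\DM>x)\leqslant\Pb(x).
\]
\item[(3)] The limit of $\PP(|\DM|>x)$ is minimized over $\mathcal P_\kappa$ at $\beta=0$ and maximized at $|\beta|=1$. The maximum is $\Pi_\kappa(x)+\PP(R_{\kappa,1}>x)$, which is at most $\Pi_\kappa(x)+\Pb(x)$ if $x\geqslant\sqrt3$.
\end{itemize}
\end{theorem}

Exchanging the two forecasts gives the corresponding statements for the left tail.

\begin{remark}\rm
As in FMP, the process is held fixed while $n\to\infty$. The theorem does not assert that convergence is uniform over $\mathcal P_\kappa$.
\end{remark}

\subsection{Examples: The sign of $\beta$}\label{sec:examples}

Let $p_\pm=\PP(\Theta_0=\pm1)$ be the tail-balance coefficients of $X_t$. If extremes do not cluster, so that $\Theta_t=0$ for $t\ne0$, then $\beta=p_+-p_-$. The same formula holds for the autoregressions in Proposition 2.9 of FMP.

If $p_-=0$, then $\beta=1$ whatever the dependence. Indeed, $\PP(X_t<-\epsilon x)=o(\PP(|X_0|>x))$ for every $\epsilon>0$, which forces $\Theta_t\geqslant0$ for all $t$. This case arises when losses are non-negative and the tail of $L_{2,t}$ is negligible relative to that of $|X_t|$.

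In general, $\beta$ and $p_+-p_-$ can have opposite signs. Take $X_t=Z_t-(2/m)\sum_{j=1}^mZ_{t-j}$, where the $Z_t$ are iid, centered and Pareto with index $\kappa$. Then $p_+=(1+2^\kappa m^{1-\kappa})^{-1}$ is close to one for large $m$. But $S_n=-\sum_{t=1}^nZ_t+O_\PP(1)$, so $\beta=-1$.

\section{Critical value construction}\label{sec:cv}

For $\kappa\in(1,2)$ and $\eta\in(0,1/2)$, the solution of $\Pi_\kappa(x)=\eta$ is
\[
c(\kappa,\eta)=\tau_\kappa^{-1}\,\Phi^{-1}(1-\kappa\eta/2).
\]

\begin{algorithm}\label{algo}
Fix a one-sided level $\eta\in(0,1/2)$, and reject $\E[X_t]\leqslant0$ when $\DM>c$, with $c$ chosen by one of two rules.
\begin{enumerate}
\item If the tail index is known to be at least $\kappa_0\in(1,2)$, take $c=c(\kappa_0,\eta)$.
\item If it is known that $\beta\geqslant0$, and $\eta\leqslant\Pb(\sqrt3)\approx0.0416$, take $c=\Phi^{-1}(1-\eta)$.
\end{enumerate}
\end{algorithm}

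\begin{corollary}\label{cor:cv}
Let $\mu=\E[X_t]$. Suppose that $(X_t-\mu)$ satisfies Assumption \ref{ass:X}, that Assumption \ref{ass:w} holds, and that the condition of the chosen rule is met. Then $\lim_n\PP(\DM>c)\leqslant\eta$ if $\mu\leqslant0$, and $\PP(\DM>c)\to1$ if $\mu>0$. In rule 1, no smaller constant has the first property for all such processes.
\end{corollary}

Rule 1 needs no block length or skewness estimate, and rule 2 needs no knowledge of $\kappa\in(1,2)$. Both remain valid when $\DM$ is asymptotically standard normal, because $c(\kappa_0,\eta)>\Phi^{-1}(1-\eta)$. Unlike subsampling, they can be asymptotically conservative. Applying the algorithm to $X_t$ and to $-X_t$, each at level $\eta/2$, gives a two-sided test of level $\eta$.

\section{Numerical and empirical illustration}\label{sec:illustration}

Table \ref{tab} sets our formulas beside the simulations of FMP. Their skewed design comes fairly close to the worst case: at $\kappa=1.1$ they report 70.6\%, and no process in $\mathcal P_{1.1}$ has a two-sided limit above about 76.3\%. For their symmetric design, Theorem \ref{thm:size} bounds the limit by 5\%. The entry 5.5 lies slightly above this bound. A likely reason is the finite lag length, which in that design recovers about 93\% of the long-run variance factor.

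\begin{table}[ht]
\centering
\caption{Worst cases and critical values. Probabilities are in percent. The zeros $\tau_\kappa$ are computed from the power series of $\cD_\kappa$. The last two rows are two-sided rejection frequencies from Table 1 of FMP for $n=10^5$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$\kappa$ & 1.1 & 1.3 & 1.5 & 1.7 & 1.9\\
\midrule
$\tau_\kappa$ & 0.122 & 0.346 & 0.551 & 0.740 & 0.916\\
Critical value $c(\kappa,0.025)$ & 18.1 & 6.18 & 3.78 & 2.74 & 2.16\\
One-sided worst case $\Pi_\kappa(1.96)$ & 73.8 & 38.3 & 18.7 & 8.7 & 3.8\\
Two-sided bound $\Pi_\kappa(1.96)+\Pb(1.96)$ & 76.3 & 40.8 & 21.2 & 11.2 & 6.3\\
\midrule
FMP, $\beta=0.8$ & 70.6 & 33.0 & 16.3 & 8.1 & 6.0\\
FMP, $\beta=0$ & 3.0 & 4.1 & 4.5 & 4.8 & 5.5\\
\bottomrule
\end{tabular}
\end{table}

In their application, FMP subtract the loss of a GARCH-based Value-at-Risk forecast (G-FZ) from that of a rolling-window forecast (RW-500). They report $\DM=3.764$, a tail index near $1.5$, and $\hat p_+\approx0.86$. The statistic and the estimated skewness are thus both positive.

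If $\beta\geqslant0$, Theorem \ref{thm:size}(2) bounds the limiting null probability of so large a statistic by $\Pb(3.764)<10^{-4}$, for every $\kappa\in(1,2)$. The non-Gaussian limit then cannot explain the rejection, since its excess mass lies in the other tail. With no restriction on $\beta$, the one-sided bound at $\kappa=1.5$ is $\Pi_{1.5}(3.764)\approx0.025$.

This reading rests on the published statistics, and we have not reanalyzed the data. It treats their 20 lags as a growing bandwidth. Also, $\hat p_+$ estimates the marginal tail balance, which determines the sign of $\beta$ only under conditions such as those in Section \ref{sec:examples}.

\section{Conclusion}

For tail indices between one and two, self-normalized stable laws are stochastically ordered in their skewness, both with and without their sign. Under Assumptions \ref{ass:X}--\ref{ass:w}, this identifies the least favorable processes for the Diebold--Mariano test and gives its largest limiting one-sided error in closed form. At critical values of at least $\sqrt3$, a verdict for the less exposed forecast keeps its nominal asymptotic guarantee. A verdict for the more exposed forecast can be protected by the critical value $c(\kappa_0,\eta)$.

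\appendix

\section{Proof of Theorem \ref{thm:order}}

Fix $\kappa\in(1,2)$ and write $R_\beta=R_{\kappa,\beta}$. The exponential formula for Poisson random measures gives, for $\theta\in\RR$ and $\lambda>0$,
\begin{equation}\label{eq:transform}
\E\,\e^{i\theta\xi_t-\lambda^2V_t/2}
=\exp\Big\{-t\int(1-\e^{i\theta y-\lambda^2y^2/2}+i\theta y)\,\nu_\beta(dy)\Big\}
=\e^{-t\lambda^\kappa\psi_\beta(\theta/\lambda)} .
\end{equation}
Here $\psi_\beta=f+i\beta g$, with
\[
f(\theta)=\int_0^\infty\big(1-\e^{-y^2/2}\cos\theta y\big)\frac{\kappa\,dy}{y^{\kappa+1}},\qquad
g(\theta)=\int_0^\infty\big(\theta y-\e^{-y^2/2}\sin\theta y\big)\frac{\kappa\,dy}{y^{\kappa+1}} .
\]
We have $f\geqslant f(0)>0$, $g(0)=0$ and $g'(0)>0$. Restricting the first integral to $y<1/|\theta|$ shows that $f(\theta)\geqslant C|\theta|^\kappa$ for $|\theta|\geqslant1$. Since $\kappa>1$, the function $1/\psi_\beta$ is integrable.

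Differentiate the two exponents in \eqref{eq:transform} at $\lambda=1$. This gives
\[
\kappa\psi_\beta(\theta)-\theta\psi_\beta'(\theta)=\int y^2\e^{i\theta y-y^2/2}\nu_\beta(dy)=\psi_\beta''(\theta).
\]
So $f$ and $g$ both solve $\psi''+\theta\psi'-\kappa\psi=0$, and their Wronskian is
\begin{equation}\label{eq:wronskian}
fg'-f'g=f(0)g'(0)\,\e^{-\theta^2/2}.
\end{equation}

Let $\chi=(N_0^2+N_1^2+N_2^2)^{1/2}$, which has density $\sqrt{2/\pi}\,s^2\e^{-s^2/2}$ on $(0,\infty)$. For a finite signed measure $\gamma$ on $\RR$, define
\[
\cM\gamma(\theta)=\int\E[\e^{i\theta x\chi}]\,\gamma(dx).
\]
We identify an integrable function with the measure of which it is the density. The proof uses Lemmas \ref{lem:log}--\ref{lem:inj}, which are stated and proved at the end of this appendix.

\medskip\noindent\textit{An identity for the difference of two laws.}
Put $\Delta(x)=\PP(R_\beta>x)-\PP(R_{\beta'}>x)$. By Lemma \ref{lem:log}, $\Delta$ is continuous and integrable. Let
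\[
h_\theta(x)=x\int_0^\infty\e^{i\theta sx-s^2/2}ds .
\]
The $s$-derivative of $s\e^{i\theta sx-s^2/2}$ integrates to zero, so
\[
h_\theta'(x)=\int_0^\infty(1+i\theta sx)\e^{i\theta sx-s^2/2}ds=\int_0^\infty s^2\e^{i\theta sx-s^2/2}ds=\sqrt{\pi/2}\;\E\,\e^{i\theta x\chi}.
\]
By Fubini's theorem and Lemma \ref{lem:log},
\[
\sqrt{\pi/2}\;\cM\Delta(\theta)=\E h_\theta(R_\beta)-\E h_\theta(R_{\beta'})
=\frac i\kappa\Big(\frac{\psi_\beta'}{\psi_\beta}-\frac{\psi_{\beta'}'}{\psi_{\beta'}}\Big)
=\frac{(\beta'-\beta)(fg'-f'g)}{\kappa\,\psi_\beta\psi_{\beta'}} .
\]
With $m_\kappa=\sqrt{2/\pi}\,g'(0)/\{\kappa f(0)\}>0$, it follows from \eqref{eq:wronskian} that
\begin{equation}\label{eq:key}
\cM\Delta(\theta)=m_\kappa(\beta'-\beta)\;\e^{-\theta^2/2}\,\frac{f(0)}{\psi_\beta(\theta)}\,\frac{f(0)}{\psi_{\beta'}(\theta)} .
\end{equation}

\medskip\noindent\textit{Proof of (1).}
By Lemma \ref{lem:hit}, the product of the last three factors in \eqref{eq:key} is the characteristic function of $N_0+|N_1|Y_\beta+|N_2|Y_{\beta'}$, where all five variables are independent. Write $(N_0,N_1,N_2)=\chi\,(U_0,U_1,U_2)$. The vector $(U_0,U_1,U_2)$ is uniform on the unit sphere and independent of $\chi$. The sum therefore equals $\chi Y$, where
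\[
Y=U_0+|U_1|Y_\beta+|U_2|Y_{\beta'}
\]
is independent of $\chi$. Lemma \ref{lem:inj} now gives
\[
\Delta(x)\,dx=m_\kappa(\beta'-\beta)\,\PP(Y\in dx).
\]
If $\beta\leqslant\beta'$, the continuous function $\Delta$ is thus non-negative everywhere.

\medskip\noindent\textit{Proof of (2).}
Let $\delta(x)=\Delta(-x)-\Delta(x)$. For $x\geqslant0$ we have $\delta(x)=\PP(|R_{\beta'}|>x)-\PP(|R_\beta|>x)$. Put $\rho=g/f$ and $K=\e^{-\theta^2/2}/f^2$. Since $\cM\delta=-2i\,\mathrm{Im}\,\cM\Delta$, equation \eqref{eq:key} yields
\begin{equation}\label{eq:odd}
\cM\delta(\theta)=2m_\kappa f(0)^2(\beta'^2-\beta^2)\,i\theta J,\qquad
J=K\cdot\frac{\rho}{\theta}\cdot\frac1{1+\beta^2\rho^2}\cdot\frac1{1+\beta'^2\rho^2}.
\end{equation}

We show that each factor of $J$ is completely monotone (CM) as a function of $s=\theta^2/2$. Recall that the CM functions are the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products, and a CM function of a positive function with CM derivative is CM \citep[Section XIII.4]{Feller}.

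Insert $y^{-\kappa-1}=C\int_0^\infty\e^{-ry^2/2}r^{(\kappa-1)/2}dr$ in the integral for $f'$. Using
\[
\int_0^\infty y\sin(\theta y)\,\e^{-by^2/2}dy=\sqrt{\pi/2}\;\theta\,b^{-3/2}\e^{-\theta^2/(2b)}
\]
with $b=1+r$, we obtain
\[
\frac{df}{ds}=\frac{f'(\theta)}\theta=C\int_0^\infty r^{(\kappa-1)/2}(1+r)^{-3/2}\,\e^{-s/(1+r)}\,dr .
\]
The interchange is justified by $|\sin\theta y|\leqslant|\theta|y$ and $\kappa<2$. Hence $df/ds$ is CM, and so are $f^{-2}$ and $K=\e^{-s}f^{-2}$. Now regard $K$ as a function of $s$. By \eqref{eq:wronskian}, $\rho'(\theta)=f(0)g'(0)K(\theta^2/2)$, and $\rho(0)=0$. Therefore
\[
\frac\rho\theta=f(0)g'(0)\int_0^1K(st^2)\,dt
\qquad\text{and}\qquad
\frac{d(\rho^2)}{ds}=2f(0)g'(0)\,K\,\frac\rho\theta .
\]
The first identity shows that $\rho/\theta$ is CM. The second then shows that $\rho^2$ has a CM derivative, so the last two factors of $J$ are CM.

It follows that even $\e^sJ$ is CM, and it is finite at $s=0$. Thus $J=\int\e^{-\sigma^2\theta^2/2}\,\Omega(d\sigma)$ for a finite positive measure $\Omega$ on $[1,\infty)$.

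To invert \eqref{eq:odd}, define
\[
\omega_\sigma(x)=\frac{x\,\mathbf 1(|x|<\sigma)}{\sqrt{2\pi}\,\sigma^2\sqrt{\sigma^2-x^2}} .
\]
The image of $\omega_1(x)dx\otimes\PP(\chi\in ds)$ under multiplication has an odd density. By the substitution $x^{-2}=1+t^2$, its value at $v>0$ is
\[
\frac{v^2}\pi\int_0^1\frac{\e^{-v^2/(2x^2)}}{x^2\sqrt{1-x^2}}\,dx
=\frac{v^2}\pi\int_0^\infty\e^{-v^2(1+t^2)/2}dt=\frac{v\,\e^{-v^2/2}}{\sqrt{2\pi}} .
\]
Hence $\cM\omega_1(\theta)=i\theta\e^{-\theta^2/2}$. By scaling, $\cM\omega_\sigma(\theta)=i\theta\e^{-\sigma^2\theta^2/2}$ and $\int|\omega_\sigma|=\sigma^{-1}\int|\omega_1|$. So $\int\omega_\sigma\,\Omega(d\sigma)$ is integrable and has transform $i\theta J$. By \eqref{eq:odd} and Lemma \ref{lem:inj},
\[
\delta(x)=2m_\kappa f(0)^2(\beta'^2-\beta^2)\int\omega_\sigma(x)\,\Omega(d\sigma)\qquad\text{for almost every }x .
\]
The right-hand side is non-negative when $x>0$ and $|\beta|\leqslant|\beta'|$. Continuity of $\delta$ completes the proof.\hfill$\square$

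\medskip
The first lemma uses the device of \citet{LMRS} of integrating the joint transform over scales.

\begin{lemma}\label{lem:log}
The variable $R_\beta$ is integrable and has no atoms, and
\[
\E h_\theta(R_\beta)=\frac{i\,\psi_\beta'(\theta)}{\kappa\,\psi_\beta(\theta)},\qquad\theta\in\RR .
\]
\end{lemma}
\textbf{Proof.}
By \eqref{eq:transform}, $\E\e^{-\lambda^2V_1/2}=\e^{-\lambda^\kappa f(0)}$, so $V_1$ is positive and has negative moments of all orders. Also $\E|\xi_1|^p<\infty$ for $1<p<\kappa$. H\"older's inequality gives $\E|R_\beta|<\infty$.

For given $x$, $a$ and $v>0$, the equation $a+y=x\sqrt{v+y^2}$ has at most two solutions $y$. Given their number, the jumps on $[0,1]$ that exceed $\epsilon$ in modulus are iid with a density, and they are independent of the smaller jumps. If there is at least one such jump, we condition on all the others and find that $R_\beta\ne x$ almost surely. Thus $\PP(R_\beta=x)\leqslant\exp(-\epsilon^{-\kappa})$, which tends to zero as $\epsilon\downarrow0$.

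Finally, differentiate $\E\e^{i\theta\lambda\xi_1-\lambda^2V_1/2}=\e^{-\lambda^\kappa\psi_\beta(\theta)}$ in $\theta$ to get
\[
\E\big[\xi_1\e^{i\theta\lambda\xi_1-\lambda^2V_1/2}\big]=i\lambda^{\kappa-1}\psi_\beta'(\theta)\,\e^{-\lambda^\kappa\psi_\beta(\theta)} .
\]
Integrate over $\lambda>0$ and substitute $s=\lambda\sqrt{V_1}$ on the left. Both integrals converge absolutely, because $\E|R_\beta|<\infty$ and $\mathrm{Re}\,\psi_\beta>0$.\hfill$\square$

\medskip
The next lemma adapts the classical relation between potential densities and hitting times \citep[Section II.5]{Bertoin}, with quadratic variation in place of time.

\begin{lemma}\label{lem:hit}
There is a real random variable $Y_\beta$, independent of $N$, such that $|N|Y_\beta$ has characteristic function $f(0)/\psi_\beta$.
\end{lemma}
\textbf{Proof.}
For $\lambda>0$, consider the finite measure
\[
\mathcal U_\lambda(B)=\int_0^\infty\E\big[\e^{-\lambda^2V_t/2}\mathbf 1(\xi_t\in B)\big]dt .
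\]
By \eqref{eq:transform}, its Fourier transform is $\lambda^{-\kappa}/\psi_\beta(\theta/\lambda)$, which is integrable. So $\mathcal U_\lambda$ has a bounded continuous density $u_\lambda$, and $u_\lambda(a)=\lambda^{1-\kappa}u_1(\lambda a)$. In particular, $f(0)u_1$ is a probability density with characteristic function $f(0)/\psi_\beta$.

Let $H=H_\epsilon$ be the first entrance time of $\xi$ into $(1-\epsilon,1+\epsilon)$, and set $V_\infty=\infty$. For a Borel subset $B$ of this interval, the strong Markov property of the L\'evy process $(\xi,V)$ gives
\[
\mathcal U_\lambda(B)=\E\big[\e^{-\lambda^2V_H/2}\,\mathcal U_\lambda(B-\xi_H)\,\mathbf 1(H<\infty)\big].
\]
Both sides have continuous densities, so
\[
u_\lambda(1)=\E\big[\e^{-\lambda^2V_H/2}\,u_\lambda(1-\xi_H)\,\mathbf 1(H<\infty)\big].
\]
Here $|1-\xi_H|\leqslant\epsilon$ by right-continuity. As $\epsilon\downarrow0$, $V_{H_\epsilon}$ increases to a variable $A_+\in[0,\infty]$ that does not depend on $\lambda$. Hence $u_\lambda(1)=u_\lambda(0)\E\e^{-\lambda^2A_+/2}$. The same argument at the level $-1$, together with scaling, gives
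\[
u_1(\pm\lambda)=u_1(0)\,\E\,\e^{-\lambda^2A_\pm/2},\qquad\lambda>0 .
\]
Since $u_1$ is integrable and not identically zero, $A_\pm>0$ almost surely. The value $A_\pm=\infty$ contributes nothing. For $0<A<\infty$, the function $\e^{-a^2A/2}\mathbf 1(\pm a>0)$ is proportional to the density of $\pm|N|/\sqrt A$. Thus $f(0)u_1$ is a mixture of the densities of $|N|y$, $y\ne0$.\hfill$\square$

\begin{lemma}\label{lem:inj}
If $\gamma$ is a finite signed measure and $\cM\gamma\equiv0$, then $\gamma=0$.
\end{lemma}
\textbf{Proof.}
By uniqueness of Fourier transforms, the image of $\gamma\otimes\PP(\chi\in\cdot)$ under multiplication is zero. Hence $\gamma(\{0\})=0$. Integrating $|v|^{it}\mathbf 1(\pm v>0)$ against the image gives $\E[\chi^{it}]\int_{\pm x>0}|x|^{it}\gamma(dx)=0$ for all real $t$. But $\E\chi^{it}=2^{it/2}\Gamma((3+it)/2)/\Gamma(3/2)$ never vanishes. Fourier uniqueness on the logarithmic scale shows that $\gamma$ vanishes on both half-lines.\hfill$\square$

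\section{Proofs of the size bounds}

\subsection{Proof of Lemma \ref{lem:ends}}

\textit{Proof of (1).}
On the real line $\cD_\kappa$ is strictly concave, and $\cD_\kappa(0)>0$. For $z,y>0$, put $j_z(y)=1-zy-\e^{-zy-y^2/2}$. This is negative when $zy\geqslant1$. When $zy<1$, taking logarithms shows that it has the sign of
\[
\frac12-\sum_{k\geqslant2}\frac{z^ky^{k-2}}k .
\]
Hence $j_1<0$ and $\cD_\kappa(1)<0$. There is therefore a unique positive zero $\tau_\kappa$, and it lies in $(0,1)$.

For $z\in(0,1)$, the function $j_z$ changes sign exactly once, from positive to negative, at some point $y_z$. Take $z=\tau_\kappa$ and $\kappa'\in(\kappa,2)$. Since $\cD_\kappa(z)=0$,
\[
\frac{\cD_{\kappa'}(z)}{\kappa'}=\int_0^\infty j_z(y)\big(y^{\kappa-\kappa'}-y_z^{\kappa-\kappa'}\big)y^{-\kappa-1}dy>0 .
\]
Thus $\tau_{\kappa'}>\tau_\kappa$. For fixed $z\in(0,1)$, we have $j_z(y)\sim(1-z^2)y^2/2$ as $y\downarrow0$ and $j_z(y)\sim-zy$ as $y\to\infty$. So $\cD_\kappa(z)\to+\infty$ as $\kappa\uparrow2$, and $\cD_\kappa(z)\to-\infty$ as $\kappa\downarrow1$. This gives the two limits of $\tau_\kappa$.

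\medskip\noindent\textit{Proof of (2).}
Write $R=R_{\kappa,-1}$ and $\tau=\tau_\kappa$, and note that $\psi_{-1}(\theta)=\cD_\kappa(i\theta)$. The function
\[
q(v)=\mathrm{sign}(v)\,\E\big[\e^{-v^2/(2R^2)}\mathbf 1(vR>0)\big]
\]
is integrable because $\E|R|<\infty$. Substituting $v=sR$ in Lemma \ref{lem:log} gives
\begin{equation}\label{eq:q}
\kappa\int_\RR\e^{zv}q(v)\,dv=-\cD_\kappa'(z)/\cD_\kappa(z),\qquad \mathrm{Re}\,z=0 .
\end{equation}
Subtracting $\cD_\kappa(\tau)=0$ from $\cD_\kappa(z)$ yields $\cD_\kappa(z)=(\tau-z)\phi(z)$, where
\[
\phi(z)=\int_0^\infty\!\!\int_0^y\big(1-\e^{-y^2/2-\tau(y-r)-zr}\big)\,dr\;\kappa y^{-\kappa-1}dy .
\]
On $\mathrm{Re}\,z\geqslant0$ we have $\mathrm{Re}\,\phi(z)\geqslant\phi(0)>0$ and $|\phi'(z)|\leqslant\kappa\int_0^\infty y^{1-\kappa}\e^{-y^2/2}dy$. So $\phi'/\phi$ is bounded and analytic there. Equation \eqref{eq:q} becomes
\[
\kappa\int_0^\infty\e^{zv}q(v)\,dv-\frac1{\tau-z}=-\frac{\phi'(z)}{\phi(z)}-\kappa\int_{-\infty}^0\e^{zv}q(v)\,dv .
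\]
The left side is bounded and analytic in the left half-plane, the right side is bounded and analytic in the right half-plane, and both are continuous up to the imaginary axis. By the theorems of Morera and Liouville, they equal one constant. Letting $z\to-\infty$ shows that this constant is zero. Hence
\[
\kappa\,\E\big[\e^{-v^2/(2R^2)}\mathbf 1(R>0)\big]=\e^{-\tau v}=\E\,\e^{-v^2\tau^2/(2N^2)},\qquad v>0 .
\]
By uniqueness of Laplace transforms, the law of $R$ on $(0,\infty)$ is $1/\kappa$ times the law of $|N|/\tau$.

\medskip\noindent\textit{Proof of (3).}
We use the following result of \citet{BS}, in the form given by \citet[Theorem 3.1 and Corollary 2]{Sz}. For all $n$, all constants $\sigma_1,\dots,\sigma_n\geqslant0$ that are not all zero, and all $x\geqslant\sqrt3$,
\[
\PP\Big(\sum\nolimits_j\sigma_jN_j>x\big(\sum\nolimits_j\sigma_j^2N_j^2\big)^{1/2}\Big)\leqslant\Pb(x).
\]
A symmetric $\kappa$-stable law is a normal scale mixture. Conditioning on the scales gives the same bound for self-normalized sums of iid symmetric $\kappa$-stable variables. These sums converge in distribution to $R_{\kappa,0}$ \citep{LMRS}, and the bound passes to the limit.\hfill$\square$

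\subsection{Proofs of Theorem \ref{thm:size} and Corollary \ref{cor:cv}}

By Proposition \ref{prop:limit} and Lemma \ref{lem:log}, the limits in the theorem are $\PP(R_{\kappa,\beta}>x)$ and $\PP(|R_{\kappa,\beta}|>x)$. Every $\beta\in[-1,1]$ occurs in $\mathcal P_\kappa$, as iid copies of $\xi_1$ show. For such a sequence, $e_{n,j}\leqslant Cn/a_n^2\to0$ for $j\geqslant1$, so Assumption \ref{ass:X}(b) holds when $r_n$ grows slowly enough.

Part (1) now follows from Theorem \ref{thm:order}(1) and Lemma \ref{lem:ends}(1)--(2). Part (2) follows from Theorem \ref{thm:order}(1) and Lemma \ref{lem:ends}(3). Part (3) follows from Theorem \ref{thm:order}(2), the identity $\PP(R_{\kappa,1}<-x)=\Pi_\kappa(x)$, and part (2).

For the corollary, the case $\mu=0$ follows from the theorem, since $\Pi_\kappa\leqslant\Pi_{\kappa_0}$ for $\kappa\geqslant\kappa_0$. If $\mu\ne0$, the statistic differs from that of the centered process by $n\mu/(\sqrt n\hat\sigma_n)$. This tends to $\mathrm{sign}(\mu)\cdot\infty$ in probability, by Proposition \ref{prop:limit} and $n/a_n\to\infty$. Finally, if $0\leqslant c<c(\kappa_0,\eta)$, a null process with $\kappa=\kappa_0$ and $\beta=-1$ has limiting rejection probability $\Pi_{\kappa_0}(c)>\eta$. Negative values of $c$ reject at least as often.\hfill$\square$

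\section{Proof of Proposition \ref{prop:limit}}

We linearize the quadratic form with Gaussian weights and then apply the telescoping and blocking arguments used by \citet{BJMW}, \citet{MMWb} and FMP.

\medskip\noindent\textit{Step 1: Linearization.}
Put $\widetilde V_n=a_n^{-2}\sum_{s,t=1}^nw_{n,t-s}X_sX_t$. The weights define a seminorm, so the triangle inequality and \eqref{eq:FMP} give
\[
\big|\sqrt n\hat\sigma_n/a_n-\widetilde V_n^{1/2}\big|\leqslant|S_n/a_n|\Big(n^{-1}\sum\nolimits_{|j|<n}|w_{n,j}|\Big)^{1/2}=o_\PP(1).
\]
It therefore suffices to treat $(S_n/a_n,\widetilde V_n)$. Fix real $\theta$ and $\lambda$. Let $(G_t)$ be a centered stationary Gaussian sequence with covariances $w_{n,j}$, independent of $(X_t)$. Put $c_t=\theta+\lambda G_t$ and $Z_t=c_tX_t/a_n$. Then
\begin{equation}\label{eq:lin}
\E\exp(i\theta S_n/a_n-\lambda^2\widetilde V_n/2)=\E\exp\Big(i\sum\nolimits_{t=1}^nZ_t\Big).
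\end{equation}
Below, $\E_X$ denotes expectation given $(G_t)$.

\medskip\noindent\textit{Step 2: Finite windows.}
For $\mathbf c\in\RR^m$ and $\mathbf X=(X_1,\dots,X_m)$, the zero mean allows us to write
\[
\Lambda_{n,m}(\mathbf c):=n\E\big[1-\e^{i\mathbf c\cdot\mathbf X/a_n}\big]
=n\E\big[1-\e^{i\mathbf c\cdot\mathbf X/a_n}+i\mathbf c\cdot\mathbf X/a_n\big].
\]
Set $\Lambda_{n,0}=0$. By Karamata's theorem, $n\E[|\mathbf X/a_n|^2\wedge|\mathbf X/a_n|]$ is bounded. The contribution of $|\mathbf X/a_n|\notin[\epsilon,1/\epsilon]$ vanishes as $n\to\infty$ and then $\epsilon\downarrow0$. In particular,
\begin{equation}\label{eq:Lambda}
|\Lambda_{n,m}(\mathbf c)|\leqslant C_m(1+|\mathbf c|^2),\qquad|\nabla\Lambda_{n,m}(\mathbf c)|\leqslant C_m(1+|\mathbf c|).
\end{equation}
Assumption \ref{ass:X}(a) makes $\mathbf X$ multivariate regularly varying \citep{BSeg}. Hence $\Lambda_{n,m}$ converges pointwise to a function $\Lambda_m$ that is positively homogeneous of degree $\kappa$. Define
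\[
\Upsilon_k(c)=\Lambda_{k+1}(c,\dots,c)-\Lambda_k(c,\dots,c)
=\lim_{n\to\infty}n\E\big[(1-\e^{icX_0/a_n})\,\e^{ic(X_1+\dots+X_k)/a_n}\big].
\]
For $k'>k$, the last expression gives $|\Upsilon_{k'}(\pm1)-\Upsilon_k(\pm1)|\leqslant4\varepsilon_k$. So $\Upsilon_k$ converges to a homogeneous function $\Upsilon$, and $|\Upsilon_k(c)-\Upsilon(c)|\leqslant4\varepsilon_k|c|^\kappa$.

\medskip\noindent\textit{Step 3: One block.}
Let $B$ be a set of at most $r_n$ consecutive indices. Telescoping gives
\[
z_B:=1-\E_X\e^{i\sum_{t\in B}Z_t}=\sum_{t\in B}\E_X\Big[(1-\e^{iZ_t})\,\e^{i\sum_{s\in B,\,s>t}Z_s}\Big].
\]
We have $|1-\e^{iZ_t}|\leqslant(2+|c_t|)(|X_t/a_n|\wedge1)$. Deleting the indices $s>t+k$ therefore changes the $t$th term by at most
\[
n^{-1}\sum_{j=k+1}^{r_n}(2+|c_t|)(2+|c_{t+j}|)\,e_{n,j} .
\]
After this deletion, $n$ times the $t$th term equals
\[
\Lambda_{n,m+1}(c_t,\dots,c_{t+m})-\Lambda_{n,m}(c_{t+1},\dots,c_{t+m})
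\]
for some $m\leqslant k$, with $m=k$ unless $t$ is among the last $k$ indices of $B$. By \eqref{eq:Lambda}, its $L^2$-norm is at most $C_k$. When $m=k$, its $L^1$-distance from $\Upsilon_k(c_t)$ tends to zero. This follows from \eqref{eq:Lambda}, from $\E(c_{t+j}-c_t)^2=2\lambda^2(1-w_{n,j})\to0$, and from dominated convergence. Consequently, for fixed large $k$ and large $n$, uniformly in $B$,
\begin{equation}\label{eq:block}
\|z_B\|_2\leqslant C|B|/n,\qquad
\Big\|nz_B-\sum\nolimits_{t\in B}\Upsilon(c_t)\Big\|_1\leqslant|B|\{C\varepsilon_k+o(1)\}+C_k .
\end{equation}

\medskip\noindent\textit{Step 4: Separated blocks.}
Let $I\subset\{1,\dots,n\}$ be a union of at most $n/r_n+1$ such blocks, separated by at least $\ell_n$ indices, with $|I|/n\to p$. Repeated use of the covariance inequality for strong mixing gives
\[
\Big|\E_X\e^{i\sum_{t\in I}Z_t}-\prod\nolimits_B(1-z_B)\Big|\leqslant C(n/r_n)\alpha_{\ell_n}\to0 .
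\]
Since $|1-z_B|\leqslant1$ and $\mathrm{Re}\,z_B\geqslant0$, the product differs from $\exp(-\sum_Bz_B)$ by at most $\sum_B|z_B|^2$. By \eqref{eq:block}, this has expectation $O(r_n/n)$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:block} also gives $\sum_Bz_B-n^{-1}\sum_{t\in I}\Upsilon(c_t)\to0$ in $L^1$.

Square-integrable functions of two jointly normal variables with correlation $w$ have correlation at most $|w|$ in modulus (Gebelein's inequality). So the variance of $n^{-1}\sum_{t\in I}\Upsilon(c_t)$ is at most $Cn^{-1}\sum_{|j|<n}|w_{n,j}|$, which tends to zero. By bounded convergence,
\begin{equation}\label{eq:I}
\E\,\e^{i\sum_{t\in I}Z_t}\to\exp\{-p\,\E\Upsilon(\theta+\lambda N)\}.
\end{equation}

\medskip\noindent\textit{Step 5: Identification of the limit.}
Split $\{1,\dots,n\}$ into alternating blocks of lengths $r_n-\ell_n$ and $\ell_n$, with the last block possibly shorter. The short blocks satisfy \eqref{eq:I} with $p=0$ for every real multiple of $(\theta,\lambda)$. Their total therefore tends to zero in probability. The long blocks satisfy \eqref{eq:I} with $p=1$. Thus \eqref{eq:lin} converges to $\exp\{-\E\Upsilon(\theta+\lambda N)\}$.

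Taking $\lambda=0$ and comparing with \eqref{eq:FMP} gives $\Upsilon(c)=t_0\int(1-\e^{icy}+icy)\nu_\beta(dy)$, since both exponents are continuous and vanish at zero. By Fubini's theorem,
\[
\E\Upsilon(\theta+\lambda N)=t_0\int(1-\e^{i\theta y-\lambda^2y^2/2}+i\theta y)\,\nu_\beta(dy).
\]
The limit of \eqref{eq:lin} is therefore the transform \eqref{eq:transform} of $(\xi_{t_0},V_{t_0})$. The continuity theorem for joint characteristic function--Laplace transforms gives the joint convergence. Since $V_{t_0}>0$ almost surely, the limit of $\DM$ follows by continuous mapping and scaling.\hfill$\square$

\end{document}
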